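# A Short Proof and a Correction of the Gap Bound for Federated Good–Turing Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Setlur, Feldman and Talwar estimate the center of a cluster of users by averaging the users' Good–Turing estimates. Their main statistical theorem bounds the competitive KL gap of this average by $\tilde O(\min(d,\sqrt m)/s)$, and bounds the gap of FedAvg below by $\tilde\Omega(d/s)$. Here $d$ is the vocabulary size, $m$ is the number of samples per user, and $s=m(\alpha+1)/(\alpha+m)$ for Dirichlet concentration $\alpha$. This theorem cannot be proved at full strength, because its $\sqrt m/s$ bound is false. We first give a short, elementary proof of the theorem with $\min(d,s)$ in place of $\min(d,\sqrt m)$. Next, we give a counterexample to the original bound and show that the corrected rate is optimal, up to logarithms, among rates that hold for every number of users. Finally, we show that a different estimator attains the original rate if it is given one extra user.

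## 1 Introduction

In federated frequency estimation, users with similar token distributions pool information to estimate a common center. Setlur, Feldman and Talwar [1] propose to do this by averaging local Good–Turing estimates. The guarantee highlighted in their introduction is their Theorem 4.3, which makes three claims:

- **(a)** the gap of the Good–Turing average is $\tilde O(d/s)$;
- **(b)** the same gap is $\tilde O(\sqrt m/s)$, whatever the vocabulary size;
- **(c)** the gap of FedAvg is $\tilde\Omega(d/s)$.

**We prove (a) and (c) by a short argument, refute (b) in general, and prove (b) when $\min(d,s)=\tilde O(\sqrt m)$.** Claim (c) necessarily excludes centers that are point masses, which FedAvg recovers exactly.

**A shorter proof.** The argument in [1] studies the mass of each class of tokens with a given average count. It passes through a genie-aided estimator and imports several results from [2, 3]. We need none of these steps. A user's Good–Turing estimate is close in Hellinger distance to that user's *empirical* distribution, and convexity preserves this under averaging. The Dirichlet model then enters through one variance formula.

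**The correction.** Claim (b) fails for a uniform center. It also fails when $\alpha=d=m$, however large the number of users becomes. With polylogarithmically many users, it fails for the average of any local rule that treats a user's unseen tokens equally.

**Recovering the stated rate.** A held-out estimator satisfies both (a) and (b) for all parameters, at the cost of one additional user.

## 2 Problem definition

We write $P[v]$ for the mass of a token and $P(B)$ for the mass of a set. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. As in [1], $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $m$ and $n$.

**Setup.** Fix a distribution $P$ on a vocabulary $\mathcal V$ of size $d$, and fix $\alpha>0$. Each of $n$ users independently draws $Q_u\sim\mathrm{Dir}(\alpha P)$, supported on the support of $P$, and then draws $m$ i.i.d. tokens from $Q_u$. Let $\mathrm{cnt}_{u,v}$ be the count of token $v$, and let $\widehat Q_u[v]=\mathrm{cnt}_{u,v}/m$.

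A user's samples form a Pólya urn. If $b$ of the first $i$ samples lie in $B$, the next one does with probability $(\alpha P(B)+b)/(\alpha+i)$. The indicators that two different samples lie in $B$ therefore have covariance $P(B)(1-P(B))/(\alpha+1)$. Hence

$$
\mathbb E\,\widehat Q_u(B)=P(B),\qquad \operatorname{Var}\widehat Q_u(B)=\frac{P(B)(1-P(B))}{s},\qquad s:=\frac{m(\alpha+1)}{\alpha+m}. \tag{1}
$$

The effective sample size $s$ satisfies $\frac12\min(m,\alpha+1)\le s\le\min(m,\alpha+1)$.

**Estimators.** Let $\phi_{u,j}$ be the number of tokens that user $u$ sees exactly $j$ times. The rule in [1, Eq. 5] gives a token $v$ with count $j$ the weight

$$
w_{u,v}=\begin{cases} j & \text{if } j>\phi_{u,j+1},\\[2pt] (j+1)(\phi_{u,j+1}+1)/\phi_{u,j} & \text{otherwise,}\end{cases} \tag{2}
$$

and sets $\widehat Q^{\rm gt}_u[v]=w_{u,v}/W_u$, where $W_u=\sum_v w_{u,v}$. The Good–Turing average and FedAvg are

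$$
\tilde P^{\rm gt}=\frac1n\sum_u\widehat Q^{\rm gt}_u,\qquad \tilde P^{\rm fa}=\frac1n\sum_u\widehat Q_u .
$$

**Goal.** Partition $\mathcal V$ into *cells* according to the rounded average count $\lfloor\frac1n\sum_u \mathrm{cnt}_{u,v}\rfloor$. Let $\bar{\mathcal E}$ be the class of estimators that are constant on each cell. These competitors may depend on $P$. We wish to bound

$$
\operatorname{Gap}(\tilde P)=\mathbb E\,\mathrm{KL}(P\|\tilde P)-\min_{A\in\bar{\mathcal E}}\mathbb E\,\mathrm{KL}(P\|A).
$$

The formula for the average count in [1] divides by $nm$, whereas its prose and proof use the average over $n$ users. We follow the latter. Only Theorem 4.2 depends on this choice. In particular, the upper bound and the counterexample hold under both readings.

## 3 The corrected guarantee

**Theorem 3.1 (Corrected form of [1, Theorem 4.3]).** *For all $\alpha,m,n,d$ and $P$,*

$$
\operatorname{Gap}(\tilde P^{\rm gt})\le C\log^2(2mn)\,\min\Big\{1,\ \frac dm+\frac d{ns}\Big\}=\tilde O\Big(\frac{\min(d,s)}{s}\Big).
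$$

*If $P$ is not a point mass, then $\operatorname{Gap}(\tilde P^{\rm fa})=\infty$.*

This gives (a) and (c). It gives (b) whenever $\min(d,s)=\tilde O(\sqrt m)$, for example when $d\le\sqrt m$ or $\alpha\le\sqrt m$. The proof, in Appendix C, uses two facts about a single user.

**Purely local estimates.** The first fact lets us pass from Hellinger distance to KL divergence at logarithmic cost.

**Lemma 3.2 (No token gets too little mass).** *Always $W_u\le4m$ and $\widehat Q_u^{\rm gt}[v]\ge 1/(4md)$. If $\mathrm{cnt}_{u,v}\ge1$, then $\widehat Q_u^{\rm gt}[v]\ge 1/(4m^2)$.*

For nonnegative vectors, let $h(x,y)=\|\sqrt x-\sqrt y\|_2$.

**Lemma 3.3 (Good–Turing is close to empirical).** *For every fixed $Q_u$,*
$$\mathbb E\,h^2(\widehat Q_u,\widehat Q^{\rm gt}_u)\le C\,\frac{d\log(2m)}{m}.$$

The reason is that altering the tokens of count $j$ incurs a fluctuation cost of about $(j+1)/m$. Rule (2) alters them only when $j\le\phi_{u,j+1}$, so these costs sum to about $d/m$.

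**Smoothing FedAvg.** The infinite gap of FedAvg comes from its zeros, and a little smoothing removes it.

**Proposition 3.4 (Smoothed FedAvg).** *Let $R=(1-\epsilon)\tilde P^{\rm fa}+\epsilon U$, where $U$ is uniform and $\epsilon=1/(2nm)$. Then $\operatorname{Gap}(R)\le C\log(2mn)\min\{1,d/(ns)\}$.*

## 4 Lower bounds in the stylized data model

**A counterexample.** The uniform distribution always belongs to $\bar{\mathcal E}$. When $P$ is uniform, the gap is therefore the entire expected loss.

**Proposition 4.1 (Claim (b) is false).** *For any $m,n\ge1$, let $\alpha=2m^2$ and $d=12nm^2$, and let $P$ be uniform. Then $\operatorname{Gap}(\tilde P^{\rm gt})\ge1/72$.*

Here $s\ge m/2$, so (b) asserts a gap of $\tilde O(m^{-1/2})$. This is a contradiction as $m\to\infty$, with $n$ fixed or polynomial in $m$.

**Optimality of the correction.** The failure does not require a vocabulary larger than the sample.

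**Theorem 4.2 (Matching lower bound).** *Suppose that $r:=\min(d,s)\ge8$ and $n\ge C\log^2(2md)$. Then for some $P$,*

$$
\operatorname{Gap}(\tilde P^{\rm gt})\ge \frac{c\,r}{\log(2m)}\Big(\frac1m+\frac1{ns}\Big).
$$

*The bound $cr/(ns\log(2m))$ persists if (2) is replaced by any common local rule that gives equal mass to all tokens the user has not seen.*

At $n=\lceil C\log^2(2md)\rceil$, the gap is at least $c\min(d,s)/(s\log^3(2md))$. If $d\le s$ or $\alpha\ge m$, Theorems 3.1 and 4.2 match up to logarithms at every admissible $n$. Both lower bounds are proved in Appendix D.

**Takeaways.** For $d$ polynomial in $m$, claim (b) holds for all $n$ and $P$ exactly when $\min(d,s)$ is at most $\sqrt m$ up to logarithms. Theorem 3.1 proves it throughout that range. One point where the argument in [1] breaks is its reduction of the gap to errors in cell masses. That reduction requires an estimator that is constant on cells, and $\tilde P^{\rm gt}$ need not be.

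## 5 Recovering the stated rate

We can enforce constancy on cells directly. Form the cells $B_1,\dots,B_T$ from the $n$ users as before. Take one more independent user from the same cluster, and let $Y_t$ count that user's samples in $B_t$. Define

$$
\tilde P^{\rm ho}[v]=\frac{Y_t+1}{(m+T)\,|B_t|}\qquad\text{for } v\in B_t .
$$

**Theorem 5.1 (One held-out user suffices).** *For all $\alpha,m,n,d$ and $P$, with $\bar{\mathcal E}$ defined by the first $n$ users,*

$$
\operatorname{Gap}(\tilde P^{\rm ho})\le 12\,(2+\log 3m)\cdot\frac{\alpha+m}{\alpha+1}\cdot\min\Big(\frac1{\sqrt m},\frac dm\Big).
$$

This is the rate stated in [1], against the same class. The proof is in Appendix E.

## 6 Related work

**Competitive distribution estimation.** The model and the statement we correct are from [1]. The benchmark of natural estimators is due to Orlitsky and Suresh [3], building on Acharya et al. [2]. Their single-sample $\tilde O(m^{-1/2})$ guarantee concerns a more elaborate estimator than (2); see also [4, footnote 1]. Han et al. [4] prove a lower bound for fixed-threshold Good–Turing against a permutation-invariant oracle. Our lower bounds concern averages over users, compared with an oracle that sees pooled counts.

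**Techniques.** The Poisson identity used in Lemma 3.3 is the classical one behind the estimators of Good [5] and Robbins [6]. The comparison of KL and Hellinger distance under a bounded likelihood ratio is standard [7], and Mourtada [8] analyzes smoothed estimators in KL through a Hellinger term. We also use textbook Poissonization [9] and the lower-tail argument of Maurer [10]. Held-out estimation of count classes goes back to Jelinek and Mercer (see [11]), and the "sampling twice" estimator of Ye, Feldman and Talwar [12] is a close relative. Theorem 5.1 combines that idea with the familiar fact that there are only $O(\sqrt m)$ distinct counts.

## 7 Conclusion

Uniformly over the number of users, the worst-case gap of the Good–Turing average is $\min(1,d/s)$ up to logarithms. The upper bound follows from a local Hellinger comparison and convexity. The rate stated in [1] is not attained by this estimator, but a held-out estimator with one extra user attains it.

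# Appendices

## A Limitations

Theorem 5.1 changes the estimator and uses one more user than the competitor, so it is not a proof of (b). Theorem 4.2 loses logarithms in $d$ and does not determine the gap at every individual $n$. We do not address the privacy and clustering theorems of [1], or its experiments.

## B Useful lemmas

We repeatedly use $(\sqrt a-\sqrt b)^2\le|a-b|$ and, for $a>0$, $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$. The reverse triangle inequality in $\ell_2$ gives

$$
\Big(\sqrt{\textstyle\sum_i x_i}-\sqrt{\textstyle\sum_i y_i}\Big)^2\le h^2(x,y). \tag{3}
$$

Applied in each coordinate of a mixture, (3) shows that $h^2$ is jointly convex.

**Lemma B.1 (KL and Hellinger).** *For distributions $P,R$, we have $h^2(P,R)\le\mathrm{KL}(P\|R)$. If $P\le\Lambda R$ pointwise, then $\mathrm{KL}(P\|R)\le(2+\log\Lambda)\,h^2(P,R)$.*

*Proof.* From $\log z\ge2(1-z^{-1/2})$ we get

$$
a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2. \tag{4}
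$$

Summing (4) gives the first claim. For the second, write $\mathrm{KL}(P\|R)=\sum_{v:R[v]>0}R[v]\,f(\sqrt{P[v]/R[v]})$ with $f(y)=2y^2\log y-y^2+1$. We have $f(1)=f'(1)=0$, and $f''(y)=4+4\log y\le4+2\log\Lambda$ on $(0,\sqrt\Lambda]$. Taylor's theorem gives $f(y)\le(2+\log\Lambda)(y-1)^2$ on $[0,\sqrt\Lambda]$. ∎

**Lemma B.2 (Chernoff bound for square roots).** *If $X$ is a sum of independent Bernoulli variables and $\mu=\mathbb EX$, then $\Pr(|\sqrt X-\sqrt\mu|>t)\le2e^{-t^2}$ for $t>0$.*

*Proof.* The case $\mu=0$ is trivial. Otherwise, the Chernoff bound says that $\Pr(X\ge x)$ for $x\ge\mu$, and $\Pr(X\le x)$ for $0\le x\le\mu$, are at most $\exp(-[x\log(x/\mu)-x+\mu])$. Apply (4). ∎

## C Missing proofs from Section 3

We omit the index $u$ in the first two proofs.

**Proof of Lemma 3.2 (No token gets too little mass).** The first branch of (2) contributes total weight at most $m$. In the second branch, count $0$ contributes at most $\phi_1+1$. A count $j\ge1$ in that branch has $\phi_{j+1}\ge1$, so it contributes at most $2(j+1)\phi_{j+1}$. Since $\sum_j j\phi_j=m$, we get $W\le3m+1\le4m$.

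In either branch, a token of count $j$ has weight at least $1/\phi_j$. Finally, $\phi_j\le d$ always, and $\phi_j\le m$ for $j\ge1$. ∎

**Proof of Lemma 3.3 (Good–Turing is close to empirical).** Put $\lambda_v=mQ[v]$, $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$ and $\mu_j=\sum_v\pi_j(\lambda_v)$. The identity $(j+1)\pi_{j+1}(\lambda)=\lambda\pi_j(\lambda)$ and (3) give

$$
\sum_{j\ge0}\Big(\sqrt{j\mu_j}-\sqrt{(j+1)\mu_{j+1}}\Big)^2\le\sum_v\sum_{j\ge0}\pi_j(\lambda_v)\big(\sqrt j-\sqrt{\lambda_v}\big)^2\le d. \tag{5}
$$

For the last step, the inner sum is zero if $\lambda_v=0$, and otherwise is at most $\operatorname{Var}(\mathrm{Poi}(\lambda_v))/\lambda_v=1$.

Let $L=4\log(2m)$, and let $G$ be the event that $|\sqrt{\phi_j}-\sqrt{\mu_j}|\le\sqrt L$ for all $1\le j\le m$. If the counts were independent $\mathrm{Poi}(\lambda_v)$ variables, Lemma B.2 would give $\Pr(G^c)\le2me^{-L}$. The true counts have this law conditioned on their sum being $m$, an event of probability $\pi_m(m)\ge1/(e\sqrt m)$. Hence

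$$\Pr(G^c)\le 2e\,m^{3/2}e^{-L}\le\frac1{2m}.$$

Let $J=\{j:\phi_j\ge1,\ j\le\phi_{j+1}\}$ be the set of counts handled by the second branch of (2). Every $j\in J$ has $j+1\le m$, and

$$
\sum_{j\in J}(j+1)\le\sum_{j\in J}(\phi_{j+1}+\phi_j)\le2d. \tag{6}
$$

Weights equal counts in the first branch, so

$$
h^2(\mathrm{cnt},w)=\sum_{j\in J}\Big(\sqrt{j\phi_j}-\sqrt{(j+1)(\phi_{j+1}+1)}\Big)^2 .
$$

Apply the triangle inequality for $h$ through the vectors $(j\mu_j)_{j\in J}$ and $((j+1)\mu_{j+1})_{j\in J}$. On $G$, (5) and (6) give

$$
h(\mathrm{cnt},w)\le\sqrt{2dL}+\sqrt d+\sqrt{2d}\,(\sqrt L+1)\le5\sqrt{dL}.
$$

Normalization at most doubles the distance, because (3) gives

$$h(w/m,\,w/W)=\big|\sqrt{W/m}-1\big|\le h(\widehat Q,\,w/m).$$

Thus $h^2(\widehat Q,\widehat Q^{\rm gt})\le100\,dL/m$ on $G$. Since $h^2\le2$ for distributions, $G^c$ adds at most $1/m$ to the expectation. ∎

**Proof of Theorem 3.1 (Corrected guarantee).**

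*Every vocabulary size.* We claim that each $A\in\bar{\mathcal E}$ satisfies $A\le8nm^2\tilde P^{\rm gt}$ pointwise. If some user sees $v$, then $\tilde P^{\rm gt}[v]\ge1/(4nm^2)$ by Lemma 3.2, which suffices.

Otherwise, $v$ is one of the $k\ge1$ tokens that nobody sees. These tokens lie in a single cell, and $d\le k+nm\le2nmk$. Therefore

$$A[v]\le \frac1k\le\frac{2nm}d\le8nm^2\,\tilde P^{\rm gt}[v].$$

Since $\mathrm{KL}(P\|\tilde P^{\rm gt})-\mathrm{KL}(P\|A)=\sum_vP[v]\log(A[v]/\tilde P^{\rm gt}[v])$, the gap is at most $\log(8nm^2)$.

*The case $d\le m$.* By (1) and independence of the users,

$$
\mathbb E\,h^2(P,\tilde P^{\rm fa})\le\sum_{v:P[v]>0}\frac{\operatorname{Var}\tilde P^{\rm fa}[v]}{P[v]}\le\frac d{ns}. \tag{7}
$$

By convexity and Lemma 3.3, $\mathbb E\,h^2(\tilde P^{\rm fa},\tilde P^{\rm gt})\le Cd\log(2m)/m$. Lemma 3.2 gives $P\le4m^2\tilde P^{\rm gt}$. Lemma B.1 and the triangle inequality now yield

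$$
\operatorname{Gap}(\tilde P^{\rm gt})\le\mathbb E\,\mathrm{KL}(P\|\tilde P^{\rm gt})\le2\big(2+\log4m^2\big)\Big(\frac d{ns}+\frac{Cd\log(2m)}m\Big).
$$

Use this bound when $d/m+d/(ns)<1$, and the previous bound otherwise.

*FedAvg.* With positive probability, all $nm$ samples are the same token. If $P$ is not a point mass, then $\mathrm{KL}(P\|\tilde P^{\rm fa})=\infty$ on this event. The uniform competitor has loss at most $\log d$, so the gap is infinite. ∎

**Proof of Proposition 3.4 (Smoothed FedAvg).** We have $R\ge1/(2nmd)$ everywhere, and $R\ge1/(2nm)$ on tokens that some user sees. The first argument above gives $A\le4n^2m^2R$, so $\operatorname{Gap}(R)\le\log(4n^2m^2)$.

If $d\le ns$, then $P\le2n^2m^2R$. Also $h^2(\tilde P^{\rm fa},R)\le2\epsilon\le d/(ns)$. Apply (7), the triangle inequality and Lemma B.1. ∎

## D Missing proofs from Section 4

**Proof of Proposition 4.1 (Claim (b) is false).** Two given samples of one user coincide with probability $(1+\alpha/d)/(\alpha+1)\le1/m^2$. By a union bound, all of that user's samples are distinct with probability at least $1/2$.

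On this event $\phi_{u,1}=m$ and $\phi_{u,2}=0$. Rule (2) gives the user's seen tokens total weight $m$ and the unseen tokens total weight $m+1$. The seen tokens thus receive mass $m/(2m+1)\ge1/3$.

Let $B$ be the set of tokens seen by any user. Then $\mathbb E\,\tilde P^{\rm gt}(B)\ge1/6$, whereas $P(B)\le nm/d\le1/12$. The uniform competitor has zero loss, so Pinsker's and Jensen's inequalities give

$$
\operatorname{Gap}(\tilde P^{\rm gt})\ge2\,\mathbb E\big(\tilde P^{\rm gt}(B)-P(B)\big)^2\ge 2\Big(\frac1{12}\Big)^2=\frac1{72}.\qquad∎
$$

**Proof of Theorem 4.2 (Matching lower bound).**

*The center.* Put $\ell=\log(2m)$ and $S=\sum_{i=0}^{m-1}\alpha/(\alpha+i)$. Then

$$s=1+\frac{(m-1)\alpha}{\alpha+m}\le S\le m.$$

For $0\le i<m$ we also have $\frac{\alpha}{\alpha+i}\le\frac{\alpha+1}{\alpha+i+1}\le\frac s{i+1}$, so $S\le2s\ell$. Set $p=2/S$ and $k=\lfloor r/8\rfloor\ge r/16$. These satisfy

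$$
mp\ge2,\qquad sp\ge1/\ell,\qquad kp\le1/4. \tag{8}
$$

Let $P$ have $k$ *light* tokens of mass $p$ and one *heavy* token of mass $1-kp$. The remaining tokens are *null*, with mass zero. There are $d-k-1\ge d/2\ge k$ of them.

By the urn description, a user misses a given light token with probability

$$
\prod_{i=0}^{m-1}\Big(1-\frac{\alpha p}{\alpha+i}\Big)\ge e^{-2pS}=e^{-4}. \tag{9}
$$

*The best competitor has negligible loss.* For a token of mass $q\ge p$, (1) and (8) give $\mathbb E\,\widehat Q_u[v]^2\le q^2+q/s\le2\ell q^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, it follows that

$$\mathbb E\,e^{-t\widehat Q_u[v]}\le e^{-tq+t^2\ell q^2}\qquad(t\ge0).$$

Markov's inequality with $t=1/(18\ell q)$ yields $\Pr(\tilde P^{\rm fa}[v]\le8q/9)\le e^{-n/(324\ell)}$.

Suppose none of these events occurs. The heavy token then has average count at least $2m/3$, so each light token has average count in $[16/9,\,m/3]$. Null tokens have count zero. Since $m\ge8$, no cell contains tokens of two different types.

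Consider the competitor that outputs $P$ when $P$ is constant on every cell, and outputs the uniform distribution otherwise. Its expected loss is at most

$$
d\log d\cdot e^{-n/(324\ell)}\le\frac{648\,\ell\,d^2}{n}\,(2md)^{-C/648}. \tag{10}
$$

Here we used $ne^{-n/(648\ell)}\le648\ell$ and $n\ge C\log^2(2md)$.

*Bias.* By exchangeability and (9), a user sees a given light token exactly once with probability at least

$$e^{-4}\,\frac{m\alpha p}{\alpha+m}\ge \frac{e^{-4}sp}{2}\ge\frac{e^{-4}}{2\ell},$$

where we used $\alpha+1\ge s\ge8$. Rule (2) spreads mass $(\phi_{u,1}+1)/W_u\ge\phi_{u,1}/(4m)$ evenly over the user's unseen tokens. At least half of those tokens are null. By Lemma B.1,

$$
\mathbb E\,\mathrm{KL}(P\|\tilde P^{\rm gt})\ge\mathbb E\,\tilde P^{\rm gt}(\text{null tokens})\ge\frac{e^{-4}k}{16\,m\ell}\ge\frac{cr}{m\ell}. \tag{11}
$$

*Fluctuation.* We first show that the mean $\bar X$ of integrable i.i.d. variables $X_1,\dots,X_n$ satisfies

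$$
\mathbb E|\bar X|\ge\frac{\mathbb E|X_1|}{4\sqrt n}. \tag{12}
$$

Khintchine's inequality [13] states that $\mathbb E|\sum_u\varepsilon_uz_u|\ge\|z\|_2/\sqrt2$ for independent uniform signs $\varepsilon_u$. The right side is at least $\|z\|_1/\sqrt{2n}$. Apply this to the symmetric differences $X_u-X_u'$, where $X'$ is an independent copy. We get

$$
2\,\mathbb E|\bar X|\ge\mathbb E|\bar X-\bar X'|\ge\frac{\mathbb E|X_1-X_1'|}{\sqrt{2n}}\ge\frac{\mathbb E|X_1|-|\mathbb EX_1|}{\sqrt{2n}} .
$$

Since $|\mathbb EX_1|\le\mathbb E|\bar X|$ and $2\sqrt{2n}+1\le4\sqrt n$, (12) follows.

Now pair each light token $a$ with its own null token $b$, and take

$$X_u=\widehat Q_u^{\rm gt}[a]-\widehat Q_u^{\rm gt}[b]-p.$$

Whenever user $u$ misses $a$, we have $X_u=-p$. So $\mathbb E|X_1|\ge e^{-4}p$ by (9).

Write $x=\tilde P^{\rm gt}[a]$ and $y=\tilde P^{\rm gt}[b]$. The pair contributes $\eta=(\sqrt x-\sqrt p)^2+y$ to $h^2(P,\tilde P^{\rm gt})$, and $|\bar X|=|x-p-y|\le\eta+2\sqrt{p\eta}$. By (12) and Jensen's inequality,

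$$
\mathbb E\eta+2\sqrt{p\,\mathbb E\eta}\ge \frac{e^{-4}p}{4\sqrt n}.
$$

Either $\mathbb E\eta\ge p$, or the left side is at most $3\sqrt{p\,\mathbb E\eta}$. In both cases $\mathbb E\eta\ge cp/n$. Summing over the $k$ pairs gives

$$
\mathbb E\,\mathrm{KL}(P\|\tilde P^{\rm gt})\ge \frac{ckp}{n}\ge\frac{cr}{ns\ell}. \tag{13}
$$

*Combining the bounds.* For large $C$, (10) is at most half the right side of (13), because $r/s\ge1/m$. Subtracting it from the larger of (11) and (13) proves the first assertion. The proof of (13) used only that the local estimates are i.i.d. and treat unseen tokens equally. This proves the second assertion. ∎

## E Missing proofs from Section 5

**Proof of Theorem 5.1 (One held-out user suffices).** Condition on the first $n$ users. The cells correspond to $T$ distinct nonnegative integers whose sum is at most $m$. Hence $T(T-1)/2\le m$, and so $T\le\min(d,2\sqrt m)$.

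Put $M_t=P(B_t)$ and $F_t=(Y_t+1)/(m+T)$. For a competitor $A$, put $A'_t=A(B_t)$. Both $A$ and $\tilde P^{\rm ho}$ are constant on cells, so

$$
\mathrm{KL}(P\|\tilde P^{\rm ho})-\mathrm{KL}(P\|A)=\mathrm{KL}(M\|F)-\mathrm{KL}(M\|A')\le\mathrm{KL}(M\|F).
$$

The extra user is independent of the cells, so (1) gives $\mathbb E\,h^2(M,Y/m)\le T/s$. The vector $F$ mixes $Y/m$ with the uniform distribution on cells, with weight $T/(m+T)$ on the latter. Hence $h^2(Y/m,F)\le2T/m\le 2T/s$.

The triangle inequality now gives $\mathbb E\,h^2(M,F)\le6T/s$. Since $F_t\ge1/(3m)$, Lemma B.1 yields

$$
\mathbb E\,\mathrm{KL}(M\|F)\le6\,(2+\log3m)\,\frac Ts\le12\,(2+\log 3m)\,\frac{\min(d,\sqrt m)}{s}.
$$

Averaging over the first $n$ users completes the proof. ∎
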